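# Optimal Number of Sensors for Noisy Distributed Compressed Sensing with Unbounded Amplitudes over All Sensing Matrices

Claude

*Autonomous unpublished manuscript*

Abstract—**We consider $S$ sensors that observe $K$-sparse signals of length $N$ with a common support set and report $M$ noisy linear measurements each. The non-zero amplitudes are at least the noise level and have no upper limit. Park and Lee showed that Gaussian matrices recover the support set in this model with $M\ge K+1$ and enough sensors. We determine how far this can be improved by any random choice of matrices of the same power. For large $K$, $N\ge K^{1+\delta}$, $M\ge2$, and fixed $\delta$, minimum signal-to-noise ratio and failure probability, we prove the following. 1) The optimal number of sensors has order $1+K\log K/M^2+K\log N/(M\log K)$. 2) If $M\log N=o(\log^2K)$, it equals $(1+o(1))K\log K/c_M$, where $c_M=\max_\lambda\lambda\log(1/\Pr\{\mathrm{Poisson}(\lambda)\ge M\})$. 3) The lower bound in 2) holds even without noise or a power limit. It follows from a sharp inequality for the span of a random subset of vectors.**

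Keywords—Distributed Compressed Sensing, Support Set Recovery, Sparse Sensing Matrices, Group Testing.

## I. INTRODUCTION

In a data collection network, many sensors compress their signals and send the results to a fusion center (FC). The signals share one support set, which FC has to find. Their amplitudes differ from sensor to sensor, and a weak component may be accompanied by much stronger ones.

Park and Lee [1] proved that, with Gaussian matrices and $M\ge K+1$ measurements per sensor, the failure probability decays geometrically in the number of sensors. Their bound uses only a lower limit on the amplitudes. The reason is that their decoder projects out the columns of a candidate support set, which removes those components however strong they are.

We ask what a guarantee of this kind costs when the matrices may be chosen freely. Sparse matrices let each sensor see only a few support indices, so $M$ can be far below $K$. However, the amplitude of an index at one sensor says nothing about its amplitude at another. An index that FC has already found therefore still uses up one dimension at every sensor that sees it.

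We show that this effect costs $K\log K/c_M$ sensors, where $c_M$ grows like $0.162M^2$. The lower bound holds for all matrices when $N\ge K^{1+\delta}$ and $M=o(\log K)$. A sparse design attains it, including the constant, when $M\ge2$ and $M\log N=o(\log^2K)$. The same design has the optimal order for all $M\ge2$ and $N\ge K^{1+\delta}$ at a fixed minimum signal-to-noise ratio. All these results concern large $K$ and a fixed failure probability.

## II. RELATED WORKS

Park, Yu and Lee [2] refined [1]. For sublinear sparsity they obtained the sufficient condition $M>K+\nu(K/S)\log(N/K)$, where $\nu$ depends on the signal-to-noise ratio. They also derived a necessary condition from Fano's inequality, as was done for one sensor in [3]. That condition constrains only the product $SM$. It supplies the term $K\log N/(M\log K)$ in our lower bound, and we claim no novelty for that part.

Baron *et al.* [4] showed that the support set can be found with $M<K$ when the amplitudes are i.i.d. Gaussian. Ramesh, Murthy and Tyagi [5] treated deterministic amplitudes in $[x_{\min},x_{\max}]$. For Gaussian matrices, low noise and $\log N\lesssim M<K$, they proved that $O((x_{\max}/x_{\min})^4(K/M)^2\log N)$ sensors suffice. Our design needs no bound on $x_{\max}$, and its cost is nearly linear in $K$.

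A sparse row can also serve as a group test, which gives $O(1+K\log N/M)$ sensors. Coja-Oghlan *et al.* [6] proved that non-adaptive group testing with $K\sim N^\vartheta$, $0<\vartheta<1$, has its threshold at $\max\{K\log K/\log^22,\ K\log(N/K)/\log2\}$ tests. Our lower bound for $M=1$ equals the first term. We follow the outline of their converse, which builds on Aldridge [7]: shrink the ground set, apply a correlation inequality to disguised items, and select items with disjoint neighborhoods. In their setting, the contribution of a test depends only on its size. A sensor with $M$ rows can have any pattern of linear dependence among its columns. Our main new step, Lemma 2, shows that no pattern improves on a block of columns in general position.

Our design also uses known ideas. Hashing indices into buckets is standard in sparse recovery [8]. Buckets that resolve several items appear in $T$-fold ALOHA [9]. Approximate recovery followed by a clean-up step is used in [6]. The test in our second stage is the projection residual of [1].

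## III. SYSTEM MODEL

Write $[N]=\{1,\dots,N\}$. Logarithms are natural. Signals $\mathbf x_1,\dots,\mathbf x_S\in\mathbb R^N$ are *admissible* if they have a common support set $\mathcal I$ of size $K$, and $|x_s(i)|\ge1$ for all $s$ and $i\in\mathcal I$. FC receives

$$\mathbf r_s=\mathbf F_s\mathbf x_s+\mathbf n_s\in\mathbb R^M. \tag{1}$$

The noise entries are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma\le1$. After scaling, this covers the noise condition of [1, Theorem 1]. We write $\mathbf f_{s,i}$ for column $i$ of $\mathbf F_s$, and $\mathbf F_{s,\mathcal A}$ for the columns indexed by $\mathcal A$.

A *design* is any joint distribution of $(\mathbf F_1,\dots,\mathbf F_S)$, independent of the signals and the noise. The matrices may be dependent, for example through a shared random seed. FC knows $K$ and all the randomness of the design. A design has *unit power* if every entry has second moment at most one, as in [1].

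For a design and a decoder with output $\hat{\mathcal I}$, let $p_{\rm fail}$ be the supremum of $\Pr\{\hat{\mathcal I}\ne\mathcal I\}$ over admissible signals. For $\rho\in(0,1)$, let $S^*$ be the least $S$ for which some unit-power design and decoder have $p_{\rm fail}\le\rho$.

Let $\mathrm{Poi}(\lambda)$ denote a Poisson variable of mean $\lambda$. Define

$$\tau_M(\lambda):=-\log\Pr\{\mathrm{Poi}(\lambda)\ge M\},\qquad c_M:=\max_{\lambda>0}\lambda\,\tau_M(\lambda), \tag{2}$$

and let $\lambda_M$ be a maximizer. We have $c_1=\log^22$, and numerically $c_2\approx1.33$, $c_3\approx2.54$ and $c_4\approx4.09$. Put $c_\infty:=\max_{0<a\le1}a(a-1-\log a)\approx0.1619$. Appendix A shows that

$$c_\infty M^2\le c_M\le c_\infty M^2+2M+\tfrac M2\log M\le3M^2,\qquad \tfrac M{30}\le\lambda_M\le16M. \tag{3}$$

Throughout, $L:=\log K$, $\ell:=\log N/\log K$ and $\tau:=\tau_M(\lambda_M)$. By (3), $M/100\le\tau\le90M$.

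## IV. TWO-STAGE DECODER AND MASKING EVENT

We first define the design for $2\le M\le\lceil L\rceil$. The sensors are divided into *layers*. In each layer, every index of $[N]$ chooses one sensor uniformly at random, and its column is zero at the other sensors of that layer. All random choices are independent. Put

$$m=\lfloor M/2\rfloor,\qquad Q=\lfloor K^{1/20}\rfloor,\qquad \theta=K^{1/10},\qquad D=\lceil50\ell\rceil.$$

The parameters $\Delta_1,\Delta_2,\alpha$ below are set in Proposition 2.

**Definition 1:** (*Listing Stage*) There are $\Delta_1$ layers of $n_1=\lceil e^2K/m\rceil$ sensors. Each sensor has its own standard Gaussian vectors $\mathbf d_1,\dots,\mathbf d_Q\in\mathbb R^M$. An index that chooses this sensor also draws a uniform *slot* $q\in[Q]$ and a scalar $g\sim\mathcal N(0,1)$. Its column is $\sqrt{n_1}\,g\,\mathbf d_q$.

The *list* of sensor $s$ is the lexicographically first $m$-subset $\mathcal J\subset[Q]$ with

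$$\operatorname{dist}\big(\mathbf r_s,\operatorname{span}\{\mathbf d_q:q\in\mathcal J\}\big)\le\theta. \tag{4}$$

The list is empty if no such subset exists. An index receives a vote in a layer if its slot is on the list of its sensor. Let $\mathcal O$ be the set of indices with at least $D$ votes.

**Definition 2:** (*Residual Stage*) There are $\Delta_2$ further layers of $n_2=\lceil K/\lambda_M\rceil+1$ sensors. Each non-zero column has i.i.d. $\mathcal N(0,n_2)$ entries. An index receives a vote in a layer if its sensor $s$ satisfies

$$\operatorname{dist}(\mathbf r_s,\operatorname{span}\mathbf F_{s,\mathcal O})>\theta. \tag{5}$$

The output $\hat{\mathcal I}$ consists of $\mathcal O$ and all indices with at least $\alpha\Delta_2$ votes in this stage.

Every matrix entry has mean zero and variance one. The measurements are non-adaptive, since only the decoder uses $\mathcal O$. For fixed $M$, decoding takes a number of arithmetic operations polynomial in $N$.

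The next definition applies to arbitrary matrices. It describes the failure event behind our lower bound.

**Definition 3:** (*Masking*) An index $i\notin\mathcal A$ is *masked* by $\mathcal A$ if $\mathbf f_{s,i}\in\operatorname{span}\mathbf F_{s,\mathcal A}$ for every $s$.

## V. PROBABILITIES OF THE FAILURE EVENTS

Strong components on $\mathcal A$ hide every index that $\mathcal A$ masks.

**Lemma 1:** Let $K\le N'\le N$, and let $\mathcal A\subset[N']$ be a random set with $|\mathcal A|\le K$. Given $\mathcal A$, let $\mathcal W$ be a uniform subset of $[N']\setminus\mathcal A$ of size $K-|\mathcal A|$. Let both sets be independent of the design, and let $\mathcal C$ be the set of indices in $[N']$ masked by $\mathcal A$. Then, for every design, decoder and $\sigma\ge0$,

$$p_{\rm fail}\ge1-\mathbb E\left[\binom{|\mathcal C|}{|\mathcal C\cap\mathcal W|}^{-1}\right]. \tag{6}$$

The next lemma limits how well one sensor can protect its columns against masking.

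**Lemma 2:** Let $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^M$ and $w>0$ be arbitrary. Let $\mathcal A$ contain each index independently with probability $1-e^{-w}$, and put $p_i=\Pr\{\mathbf v_i\in\operatorname{span}\{\mathbf v_j:j\in\mathcal A\}\}$. Then

$$w\sum_{i=1}^n\log\frac1{p_i}\le c_M. \tag{7}$$

The constant is best possible for every $M$. Indeed, take $n$ vectors in general position and $w=\lambda_M/n$. Then $p_i\to\Pr\{\mathrm{Poi}(\lambda_M)\ge M\}$ as $n\to\infty$.

The last lemma bounds the errors of our decoder in a single layer.

**Lemma 3:** Let $K$ be sufficiently large, $2\le M\le\lceil L\rceil$, and the signals admissible.

1) In a listing layer, an index in $\mathcal I$ misses its vote with probability at most $e^{-M/20}$. An index outside $\mathcal I$ receives a vote with probability at most $m/Q$.

2) Condition on an outcome $\mathcal O\subset\mathcal I$ of the listing stage. In a residual layer, an index in $\mathcal I\setminus\mathcal O$ misses its vote with probability at most $e^{-\tau}+K^{-1/4}$. An index outside $\mathcal I$ receives a vote with probability at most $|\mathcal I\setminus\mathcal O|/n_2+MK^{-1/5}$.

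The lemmas are proved in Appendices B–D.

## VI. CONVERGENCE RESULTS

We now let $K$ grow. Below $KL/c_M$ sensors, many indices are masked, whatever the matrices are.

**Proposition 1:** Fix $\varepsilon\in(0,1)$ and $0<\gamma\le\varepsilon/20$. There is $\kappa>0$ with the following property. Let $N'=\lfloor K^{1+\gamma}\rfloor$, $1\le M\le\kappa L$ and $S\le(1-\varepsilon)KL/c_M$. Let $\mathcal A$ contain each index of $[N']$ independently with probability $1-e^{-(1-2\gamma)K/N'}$. Then $\mathcal A$ masks at least $K^{2\gamma}$ indices of $[N']$ with probability $1-o(1)$ as $K\to\infty$. The convergence is uniform over $M$, $S$ and all fixed matrices.

For our design, the residual stage uses about $KL/c_M$ sensors, and all other costs are $O(K\ell/M)$.

**Proposition 2:** Fix $\varepsilon\in(0,1/2]$. There are $\alpha>0$ and $B_0$ such that the following holds for every fixed integer $B\ge B_0$. With

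$$\Delta_1=BD,\qquad\Delta_2=\left\lceil(1-\varepsilon)^{-3}L/\tau+B\ell\right\rceil, \tag{8}$$

the two-stage decoder has $p_{\rm fail}\le e^{-B}+o(1)$ as $K\to\infty$. The convergence is uniform over $N\ge K$, $2\le M\le\lceil L\rceil$ and $\sigma\le1$.

The propositions are proved in Appendices E and F.

## VII. THEOREMS AND DISCUSSIONS

**Theorem 1:** For $\varepsilon,\rho\in(0,1)$ and $\delta>0$, there are $\kappa>0$ and $K_0$ with the following property. Let $K\ge K_0$, $N\ge K^{1+\delta}$, $1\le M\le\kappa\log K$ and

$$S\le(1-\varepsilon)\frac{K\log K}{c_M}.$$

Then every design and decoder have $p_{\rm fail}>\rho$. This holds for every $\sigma\ge0$ and without a power limit.

*Proof:* Take $\gamma=\min\{\delta,\varepsilon/20\}$ and draw $\mathcal A$ as in Proposition 1. Its expected size is at most $(1-2\gamma)K$. By Chebyshev's inequality and Proposition 1, with probability $1-o(1)$,

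$$|\mathcal A|\le(1-\gamma)K\quad\text{and}\quad|\mathcal C|\ge K^{2\gamma}. \tag{9}$$

Replace $\mathcal A$ by the empty set if $|\mathcal A|>K$, and apply Lemma 1. Given any matrices and $\mathcal A$ satisfying (9),

$$\Pr\{\mathcal C\cap\mathcal W=\emptyset\}\le(1-|\mathcal C|/N')^{\gamma K}\le e^{-\gamma K^\gamma},\qquad\Pr\{\mathcal C\subset\mathcal W\}\le\frac K{N'-K}.$$

Both bounds tend to zero. Outside these two events, the binomial coefficient in (6) is at least $|\mathcal C|\ge K^{2\gamma}$. Hence $p_{\rm fail}\ge1-o(1)$. Q.E.D.

**Theorem 2:** For $\varepsilon,\rho\in(0,1)$, there are $C$ and $K_0$ such that, for all $N\ge K\ge K_0$, $M\ge2$ and $\sigma\le1$,

$$S^*\le\left\lceil(1+\varepsilon)\frac{K\log K}{c_M}+C\,\frac{K\log N}{M\log K}\right\rceil. \tag{10}$$

*Proof:* First let $M\le\lceil L\rceil$. Apply Proposition 2 with a parameter $\varepsilon'$ such that $(1-\varepsilon')^{-3}<1+\varepsilon$, and with $e^{-B}\le\rho/2$. By (3) and $\lambda_M\tau=c_M$, the number of sensors is

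$$\Delta_1n_1+\Delta_2n_2\le(1+o(1))(1-\varepsilon')^{-3}\frac{KL}{c_M}+O\!\left(\frac{BK\ell}M\right).$$

This gives (10).

Now let $M>M_0:=\lceil L\rceil$. The design with $M_0$ rows uses $O(K\ell/M_0)$ sensors. One sensor with $M$ rows can carry the matrices of $\lfloor M/M_0\rfloor\ge M/(2M_0)$ of them. Those sensors then see the same signal, which is admissible. So $\lceil CK\ell/M\rceil$ sensors suffice. Q.E.D.

**Theorem 3:** Fix $\rho\in(0,1)$ and $\delta>0$. Let $K\to\infty$ with $N\ge K^{1+\delta}$ and $M\ge2$.

1) For fixed $\sigma\in(0,1]$, with constants depending only on $\rho,\delta,\sigma$,

$$S^*=\Theta\!\left(1+\frac{K\log K}{M^2}+\frac{K\log N}{M\log K}\right). \tag{11}$$

2) If $M\log N=o(\log^2K)$, then for every $\sigma\in[0,1]$,

$$S^*=(1+o(1))\frac{K\log K}{c_M}. \tag{12}$$

*Proof:* In 2), we have $M=o(L)$, and the second term of (10) is negligible against the first. Theorems 1 and 2 give (12).

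In 1), the upper bound follows from (10) and (3). For the lower bound we first repeat the standard argument of [2], [3]. Take $\mathcal I$ uniform and the amplitudes to be independent random signs. Under unit power, each measurement has second moment at most $K+\sigma^2$. The Gaussian entropy bound and Fano's inequality give

$$(1-\rho)\log\binom NK-\log2\le\frac{SM}2\log\left(1+\frac K{\sigma^2}\right).$$

Since $\log\binom NK\ge\frac\delta{1+\delta}K\log N$, we obtain $S^*=\Omega(K\ell/M)$.

Take $\kappa$ from Theorem 1 with $\varepsilon=1/2$. If $M\le\kappa L$, that theorem gives $S^*=\Omega(KL/M^2)$. If $M>\kappa L$, then $KL/M^2\le K\ell/(\kappa M)$, so the same bound holds. Finally, $S^*\ge1$. Q.E.D.

To interpret these results, let $N=K^a$ with $a>1$ fixed, and fix $\sigma\in(0,1]$. The bounds just proved show that the least $M\ge2$ that works with $S$ sensors has order

$$\max\left\{1,\ \frac KS,\ \sqrt{\frac{K\log K}S}\right\}.$$

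It falls like $1/S$ until there are about $K/\log K$ sensors. After that it falls only like $1/\sqrt S$, until it is bounded.

This slowdown is caused by the amplitudes differing between sensors. By Theorem 2, a single sensor needs only $O(K)$ measurements. If all sensors saw the same signal, those rows could be shared out among them in any way. With different signals, a total of $O(K)$ measurements is achievable if and only if $M=\Omega(\log K)$.

For a numerical example, take $M=2$. By (12), about $0.75K\log K$ sensors are necessary and sufficient, whatever the exponent $a$. Using both rows as separate group tests would take at least about $1.04K\log K$ sensors by [6], and more when $a$ is large.

The linear dependences in our matrices are essential. Suppose $M<K$ and any $M$ columns of each matrix are almost surely independent, as for Gaussian matrices. Then a set of $K-1$ indices masks all the others. Lemma 1 gives $p_{\rm fail}\ge1-1/(N-K+1)$ for every $S$.

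## VIII. CONCLUSIONS AND FUTURE WORKS

We studied support set recovery under the amplitude assumption of [1], with the sensing matrices left free. For large $K$, $N\ge K^{1+\delta}$ and $M\ge2$, we found the order of the optimal number of sensors at a fixed noise level and failure probability. When $M\log N=o(\log^2K)$, we also found its leading constant.

We have not determined the leading constant outside that range. Also, Lemma 1 lets the strong amplitudes grow without limit. It remains open whether Theorem 1 holds for unit-power designs in noise when the amplitudes are bounded by a polynomial in $K$.

## REFERENCES

[1] S. Park and H.-N. Lee, "Proofs of number of compressed measurements needed for noisy distributed compressed sensing," extended version of a paper in *Proc. IEEE ISIT*, 2012.

[2] S. Park, N. Y. Yu and H.-N. Lee, "An information theoretic study for noisy compressed sensing with joint sparsity model-2," arXiv:1604.00742, 2016.

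[3] W. Wang, M. J. Wainwright and K. Ramchandran, "Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[4] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403, 2009.

[5] L. Ramesh, C. R. Murthy and H. Tyagi, "Phase transitions for support recovery from Gaussian linear measurements," *Proc. IEEE ISIT*, 2021, arXiv:2102.00235.

[6] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick, "Optimal group testing," *Combin. Probab. Comput.*, vol. 30, 2021.

[7] M. Aldridge, "Individual testing is optimal for nonadaptive group testing in the linear regime," *IEEE Trans. Inform. Theory*, vol. 65, 2019.

[8] A. Gilbert and P. Indyk, "Sparse recovery using sparse matrices," *Proc. IEEE*, vol. 98, 2010.

[9] O. Ordentlich and Y. Polyanskiy, "Low complexity schemes for the random access Gaussian channel," *Proc. IEEE ISIT*, 2017.

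[10] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[11] G. G. Lorentz, "An inequality for rearrangements," *Amer. Math. Monthly*, vol. 60, 1953.

[12] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

## APPENDIX

### A. Proof of (3)

For $0<a\le1$,

$$M(a-1-\log a)\le\tau_M(aM)\le M(a-1-\log a)+1+\tfrac12\log M. \tag{13}$$

The left side is the Chernoff bound. The right side keeps only the term $\Pr\{\mathrm{Poi}(aM)=M\}$ and uses $M!\le e\sqrt M(M/e)^M$.

For $\lambda\ge M$, we have $\Pr\{\mathrm{Poi}(\lambda)\ge M\}\ge1/2$, because $M$ is a median of $\mathrm{Poi}(M)$. With $X\sim\mathrm{Poi}(\lambda)$, it follows that

$$\lambda\tau_M(\lambda)\le2\lambda\Pr\{X<M\}=2\,\mathbb E[X\mathbf 1_{X\le M}]\le2M. \tag{14}$$

Together, (13) and (14) give the bounds on $c_M$.

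If $a\le1/30$, then (13) gives $aM\tau_M(aM)\le M^2a(1-\log a)<c_\infty M^2$. Next, Markov's inequality for $2^{-X}$ gives

$$\Pr\{\mathrm{Poi}(\lambda)<M\}\le2^Me^{-\lambda/2}. \tag{15}$$

If $\lambda\ge16M$, then (14) and (15) give $\lambda\tau_M(\lambda)\le32M(2e^{-8})^M<c_\infty M^2$. Hence the maximum is attained, and only in $[M/30,16M]$.

### B. Proof of Lemma 1

Let $\mathcal I=\mathcal A\cup\mathcal W$. Put $x_s(i)=1$ on $\mathcal W$ and $x_s(i)=t\,g_s(i)$ on $\mathcal A$, where the $g_s(i)$ are i.i.d. standard Gaussian. These signals are independent of the design. They are admissible with probability tending to one as $t\to\infty$. We have

$$\mathbf r_s=t\,\mathbf F_{s,\mathcal A}\mathbf g_s+\sum_{i\in\mathcal W\setminus\mathcal C}\mathbf f_{s,i}+\sum_{i\in\mathcal W\cap\mathcal C}\mathbf f_{s,i}+\mathbf n_s.$$

Let $\tilde{\mathbf r}_s$ be this expression without the second sum.

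Fix the design randomness, $\mathcal A$ and $\mathcal W$. By Definition 3, the deleted sum equals $\mathbf F_{s,\mathcal A}\mathbf u_s$ for some fixed $\mathbf u_s$. Deleting it amounts to shifting $\mathbf g_s$ by $\mathbf u_s/t$. So the total variation distance between the laws of $(\mathbf r_s)_s$ and $(\tilde{\mathbf r}_s)_s$ tends to zero as $t\to\infty$. By dominated convergence, its average tends to zero as well.

Now run the decoder on $(\tilde{\mathbf r}_s)_s$. Condition on the randomness of the design and decoder, on $\mathcal A$ and $\mathcal W\setminus\mathcal C$, and on all $\mathbf g_s$ and $\mathbf n_s$. The output is then fixed, while $\mathcal W\cap\mathcal C$ is uniform among the subsets of $\mathcal C$ of its size. The success probability is therefore at most the expectation in (6). Letting $t\to\infty$ completes the proof.

### C. Proof of Lemma 2

Let $E_1,E_2,\dots$ be i.i.d. exponential with mean one. For positive rates $\mu_j$, put

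$$\phi_k(\mu_1,\dots,\mu_k):=-\log\Pr\Big\{\sum_{j=1}^kE_j/\mu_j\le1\Big\}.$$

This function is symmetric, and $\phi_M(\mu,\dots,\mu)=\tau_M(\mu)$. We first prove that

$$\phi_k(\mu_1,\dots,\mu_k)\le\frac1M\sum_{j=1}^k\tau_M(\mu_j)\qquad(1\le k\le M). \tag{16}$$

It suffices to treat $k=M$, since the other cases follow by letting $\mu_{k+1},\dots,\mu_M\to\infty$. The case $M=1$ is an identity, so let $M\ge2$.

*Step 1: mixed derivatives.* With $\Sigma=\{\mathbf t\ge0:\sum_jt_j\le1\}$,

$$\phi_M(\boldsymbol\mu)=-\sum_j\log\mu_j-\log\int_\Sigma e^{-\boldsymbol\mu\cdot\mathbf t}\,d\mathbf t.$$

For $a\ne b$, this gives $\partial_a\partial_b\phi_M=-\operatorname{Cov}(t_a,t_b)$, where $\mathbf t$ has density proportional to $e^{-\boldsymbol\mu\cdot\mathbf t}$ on $\Sigma$.

Given $t_a=x$, the density of $t_b$ at $y\ge0$ is proportional to $e^{-\mu_by}G(1-x-y)$. Here $G$ is the distribution function of $\sum_{j\ne a,b}E_j/\mu_j$, an empty sum if $M=2$. It is log-concave, since marginals of log-concave functions are log-concave [10]. For $x<x'$, the ratio $G(1-x'-y)/G(1-x-y)$ is therefore non-increasing in $y\in[0,1-x)$. Hence $\mathbb E[t_b\mid t_a=x]$ is non-increasing in $x$, and the covariance is at most zero.

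Thus all mixed derivatives of $\phi_M$ are non-negative. Integrating them gives

$$\phi_M(\boldsymbol\mu)+\phi_M(\boldsymbol\mu')\le\phi_M(\boldsymbol\mu\wedge\boldsymbol\mu')+\phi_M(\boldsymbol\mu\vee\boldsymbol\mu'), \tag{17}$$

where the minimum and maximum are coordinatewise.

*Step 2: rearrangement.* This step is a case of Lorentz's inequality [11]. Form the $M\times M$ array whose rows are the cyclic shifts of $\boldsymbol\mu$. The sum of $\phi_M$ over its rows is $M\phi_M(\boldsymbol\mu)$. By (17), replacing two adjacent rows by their minimum and maximum does not decrease this sum.

Performing these replacements in the order of bubble sort sorts every column. Each column is a permutation of $\mu_1,\dots,\mu_M$, so the final rows are the constant vectors $(\mu_j,\dots,\mu_j)$. The final sum is $\sum_j\tau_M(\mu_j)$, which proves (16).

*Step 3: the growing span.* Give each index an independent Poisson clock of rate $w$. Let $V(t)$ be the span of the vectors whose clocks have rung by time $t$. Then $p_i=\Pr\{\mathbf v_i\in V(1)\}$.

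The process $V(t)$ is a continuous-time Markov chain on finitely many subspaces. It visits a random sequence $\{0\}=V_0\subset V_1\subset\dots\subset V_d$, where $d\le M$ is the rank of the whole family. Put

$$\mu_k=w\,|\{i:\mathbf v_i\notin V_{k-1}\}|\qquad(1\le k\le d+1),$$

so that $\mu_{d+1}=0$. Given the sequence of subspaces, the holding times are independent exponentials with rates $\mu_1,\dots,\mu_d$.

If $\mathbf v_i\in V_k\setminus V_{k-1}$, the conditional probability of $\mathbf v_i\in V(1)$ is therefore $e^{-\phi_k(\mu_1,\dots,\mu_k)}$. There are $(\mu_k-\mu_{k+1})/w$ such indices, and zero vectors contribute nothing to (7). Jensen's inequality for $-\log$, followed by (16), gives

$$\begin{aligned}
w\sum_i\log\frac1{p_i}&\le\mathbb E\sum_{k=1}^d(\mu_k-\mu_{k+1})\,\phi_k(\mu_1,\dots,\mu_k)\\
&\le\frac1M\,\mathbb E\sum_{j=1}^d\tau_M(\mu_j)\sum_{k=j}^d(\mu_k-\mu_{k+1})\\
&=\frac1M\,\mathbb E\sum_{j=1}^d\mu_j\tau_M(\mu_j)\le c_M.
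\end{aligned}$$

This proves Lemma 2.

### D. Proof of Lemma 3

For large $K$, we have $n_1,n_2\ge K^{9/10}$ and $Q\ge m$. Markov's inequality gives $\Pr\{\|\mathbf n_s\|>\theta\}\le MK^{-1/5}$. We also use that a Gaussian variable with standard deviation $v$ and any mean lies in $[-u,u]$ with probability at most $u/v$.

1) Let $i\in\mathcal I$ choose sensor $s$ and slot $q$. At least $m$ other support indices choose $s$ with probability at most

$$\binom Kmn_1^{-m}\le e^{-m}\le e^{-M/3}.$$

Otherwise at most $m$ slots contain support indices, so the list is non-empty whenever $\|\mathbf n_s\|\le\theta$.

Write $\mathbf r_s=\sum_uz_u\mathbf d_u+\mathbf n_s$. Given all choices of sensors and slots, $z_q$ is Gaussian with variance at least $n_1$. Hence $\Pr\{|z_q|<K^{1/4}\}\le K^{-1/5}$.

Suppose $|z_q|\ge K^{1/4}$, and fix an $m$-set $\mathcal J$ not containing $q$. Condition on everything except $\mathbf d_q$. The projection of $\mathbf r_s$ orthogonal to $\{\mathbf d_u:u\in\mathcal J\}$ has $M-m\ge m$ independent Gaussian coordinates with standard deviation $|z_q|$. So (4) holds with probability at most $K^{-3m/20}$. There are at most $Q^m\le K^{m/20}$ such sets.

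In total, $i$ misses its vote with probability at most

$$e^{-M/3}+(M+1)K^{-1/5}+K^{-1/10}.$$

For large $K$ and $2\le M\le L+1$, this is at most $e^{-M/20}$.

The sensor and slot of an index outside $\mathcal I$ are independent of all lists. It therefore receives a vote with probability at most $m/Q$.

2) Let $i\in\mathcal I\setminus\mathcal O$ choose sensor $s$. The number of indices of $\mathcal O$ choosing $s$ is stochastically at most $\mathrm{Poi}(\lambda_M)$, because

$$-K\log(1-1/n_2)\le K/(n_2-1)\le\lambda_M.$$

With probability at least $1-e^{-\tau}$, this number is below $M$. In that case there is a unit vector $\mathbf u$, determined by $\mathbf F_{s,\mathcal O}$, that is orthogonal to its columns. Given the choices of sensors and $\mathbf F_{s,\mathcal O}$, the variable $\mathbf u^{\rm T}\mathbf r_s$ is Gaussian with variance at least $n_2$. So (5) fails with probability at most $\theta/\sqrt{n_2}\le K^{-1/4}$.

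An index outside $\mathcal I$ receives a vote only if its sensor is chosen by an index of $\mathcal I\setminus\mathcal O$ or has $\|\mathbf n_s\|>\theta$. A union bound completes the proof.

### E. Proof of Proposition 1

Choose $\kappa\le1$ such that

$$40xe^{-\gamma x/2}\le\varepsilon/16\quad\text{for all }x\ge1/\kappa. \tag{18}$$

Put $b=K^{2\gamma}$, $w_0=\gamma K/N'$ and $w=(1-3\gamma)K/N'$. For large $K$, we have $w\le K^{-\gamma}$. Write $\mathcal A=\mathcal A_0\cup\mathcal A_1$, where the two sets are independent and have inclusion probabilities $1-e^{-w_0}$ and $1-e^{-w}$. By (3), $S\le7KL=o(N')$.

*Step 1: projecting out $\mathcal A_0$ makes every matrix sparse.* Let $\mathbf v_{s,i}$ be the projection of $\mathbf f_{s,i}$ orthogonal to $\operatorname{span}\mathbf F_{s,\mathcal A_0}$. Let $\mathcal B_s=\{i\in[N']:\mathbf v_{s,i}\ne0\}$.

Generate $\mathcal A_0$ by clocks of rate $w_0$, as in Appendix C. While more than $b$ columns lie outside the current span, the span grows at rate at least $w_0b\ge\gamma K^\gamma$. It can grow at most $M$ times. By (15),

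$$\Pr\{|\mathcal B_s|>b\}\le\Pr\{\mathrm{Poi}(w_0b)<M\}\le2^Me^{-\gamma K^\gamma/2}.$$

With probability $1-o(1)$, we thus have $|\mathcal B_s|\le b$ for all $s$, and $|\mathcal A_0|\le K$. Fix such an $\mathcal A_0$.

At most $S$ indices belong to more than $b$ of the sets $\mathcal B_s$. Remove these indices and $\mathcal A_0$ from $[N']$, and call the remainder $\mathcal V$. Then $|\mathcal V|=(1-o(1))N'$. For $i\in\mathcal V$, define

$$p_{s,i}=\Pr\big\{\mathbf v_{s,i}\in\operatorname{span}\{\mathbf v_{s,j}:j\in\mathcal A_1\cap\mathcal V\}\big\}.$$

Define $p'_{s,i}$ in the same way with $j=i$ excluded.

*Step 2: few indices have a very small $p_{s,i}$.* Let $\mathcal X_s=\{i\in\mathcal V:p_{s,i}<\sqrt w\}$. Consider a non-empty $\mathcal X\subset\mathcal X_s$ with $\lambda:=w|\mathcal X|\le M$.

Generate $\mathcal A_1\cap\mathcal V$ by placing an independent $\mathrm{Poi}(w)$ number of copies of each $\mathbf v_{s,i}$, $i\in\mathcal V$. If $\mathcal X$ receives $M+1$ copies, one of them lies in the span of the other copies. The expected number of copies from $\mathcal X$ that lie in the span of all other copies is $w\sum_{i\in\mathcal X}p_{s,i}$. This follows from the identity $\mathbb E[Xf(X-1)]=w\,\mathbb Ef(X)$ for $X\sim\mathrm{Poi}(w)$. Hence

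$$e^{-\lambda}\frac{\lambda^{M+1}}{(M+1)!}\le\lambda\sqrt w.$$

Using $\lambda\le M$, $(M+1)!\le(2M)^M$ and (18), we obtain

$$\lambda\le2eMe^{-\gamma L/(2M)}<M/2.$$

So no subset of $\mathcal X_s$ has $w|\mathcal X|\in[M/2,M]$. Since $w\le1/2$, this forces $w|\mathcal X_s|<M/2$, and the bound applies to $\mathcal X_s$ itself. By (3) and (18),

$$\sum_s|\mathcal X_s|\le\frac{2eSM}we^{-\gamma L/(2M)}\le40\,\frac LM\,e^{-\gamma L/(2M)}N'\le\frac{\varepsilon N'}{16}.$$

*Step 3: many indices have a sizable chance of being masked.* Put $T_i=\sum_s\log(1/p_{s,i})$. Lemma 2, applied to each sensor, gives

$$\sum_{i\in\mathcal V}T_i\le\frac{Sc_M}w\le\frac{1-\varepsilon}{1-3\gamma}N'L.$$

Since $3\gamma\le\varepsilon/4$, at most $(1-\varepsilon/4)N'$ indices have $T_i>(1-\varepsilon/2)L$. Call $i\in\mathcal V$ *good* if $T_i\le(1-\varepsilon/2)L$ and $i$ lies in no $\mathcal X_s$. For large $K$, there are at least $\varepsilon N'/8$ good indices.

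We have $1-p_{s,i}=e^{-w}(1-p'_{s,i})$. For a good index, $p_{s,i}\ge\sqrt w$, so

$$p'_{s,i}=p_{s,i}-(e^w-1)(1-p_{s,i})\ge p_{s,i}\big(1-2\sqrt w(1-p_{s,i})\big).$$

Since $1-p\le\log(1/p)$, it follows that $\log(1/p'_{s,i})\le(1+4\sqrt w)\log(1/p_{s,i})$.

Let $\mathrm E_i$ be the event that $i\notin\mathcal A_1$ and that the events defining $p'_{s,i}$ occur for all $s$. On $\mathrm E_i$, the index $i$ is masked by $\mathcal A$. The events defining $p'_{s,i}$ are increasing in $\mathcal A_1\setminus\{i\}$. Harris's inequality [12] states that increasing events are positively correlated under a product measure. For good $i$ and large $K$, it gives

$$\Pr\{\mathrm E_i\}\ge e^{-w}\prod_sp'_{s,i}\ge e^{-w-(1+4\sqrt w)T_i}\ge\tfrac12K^{-1+\varepsilon/2}.$$

*Step 4: independence.* The event $\mathrm E_i$ depends only on the part of $\mathcal A_1$ inside

$$\mathcal U_i=\{i\}\cup\bigcup_{s:\,i\in\mathcal B_s}(\mathcal B_s\cap\mathcal V).$$

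We have $|\mathcal U_i|\le b^2$, and $j\in\mathcal U_i$ if and only if $i\in\mathcal U_j$. So each $\mathcal U_i$ meets at most $b^4$ of the sets $\mathcal U_j$, counting itself. Greedy selection gives at least $\varepsilon N'/(8b^4)$ good indices whose sets $\mathcal U_i$ are disjoint.

Their events $\mathrm E_i$ are independent. The expected number that occur is at least

$$\frac\varepsilon{32}K^{\varepsilon/2-7\gamma}\ge\frac\varepsilon{32}K^{3\gamma}.$$

By Chebyshev's inequality, at least $K^{2\gamma}$ occur with probability $1-o(1)$. No estimate depends on the matrices, so Proposition 1 follows.

### F. Proof of Proposition 2

Fix admissible signals. Let $h$ be the binary entropy function, and choose $\alpha\in(0,1/2)$ with $\alpha+100h(\alpha)\le\varepsilon$. Below, $B$ is large in terms of $\alpha$, and $K$ is large in terms of $B$ and $\varepsilon$.

*Listing stage.* The votes of a fixed index are independent across layers. By Lemma 3, an index outside $\mathcal I$ enters $\mathcal O$ with probability at most

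$$\binom{BD}D\Big(\frac mQ\Big)^D\le\Big(\frac{eBm}Q\Big)^D\le K^{-D/25}\le N^{-2}.$$

An index in $\mathcal I$ is left out with probability at most

$$\binom{BD}De^{-M(B-1)D/20}\le e^{-BMD/50}\le e^{-BM\ell}.$$

Apply a union bound to the first estimate and Markov's inequality to the second. With probability at least $1-1/N-e^{-B}$,

$$\mathcal O\subset\mathcal I\quad\text{and}\quad|\mathcal I\setminus\mathcal O|\le Ke^{-BM\ell/2}. \tag{19}$$

Condition on such an $\mathcal O$. The residual votes of a fixed index are again independent across layers.

*Missed indices.* Define $\tau'$ by $e^{-\tau'}=e^{-\tau}+K^{-1/4}$. If $\tau\le L/8$, then $\tau'\ge\tau-K^{-1/8}\ge(1-\varepsilon)\tau$. Otherwise $\tau'\ge L/9$. In both cases $\tau'\ge1/100$.

By Lemma 3, an index of $\mathcal I\setminus\mathcal O$ receives fewer than $\alpha\Delta_2$ votes with probability at most

$$e^{\Delta_2(h(\alpha)-(1-\alpha)\tau')}\le e^{-(1-\varepsilon)\tau'\Delta_2}\le\max\big\{K^{-1/(1-\varepsilon)},K^{-B/18}\big\}=o(1/K).$$

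The second inequality uses the first term of $\Delta_2$ in (8) when $\tau\le L/8$, and the second term otherwise. So all of $\mathcal I$ is accepted with probability $1-o(1)$.

*False indices.* By Lemma 3, (3) and (19), an index outside $\mathcal I$ receives each vote with probability at most

$$16Me^{-BM\ell/2}+MK^{-1/5}\le\beta:=\max\big\{e^{-BM\ell/4},K^{-1/7}\big\}.$$

For large $B$ and $K$, we have $\beta\le4^{-1/\alpha}$. Also $\Delta_2\ge\max\{L/(90M),B\ell\}$, which gives $\Delta_2\log(1/\beta)\ge(B/360)\log N$. The index is therefore accepted with probability at most

$$2^{\Delta_2}\beta^{\alpha\Delta_2}\le\beta^{\alpha\Delta_2/2}\le N^{-\alpha B/720}\le N^{-2}.$$

A union bound over these indices, together with the earlier estimates, gives $p_{\rm fail}\le e^{-B}+o(1)$. This proves Proposition 2.
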